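# The Exact Regret Rate of Adaptive Minimum Variance Control for Non-Minimum Phase ARX Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regret of an adaptive minimum variance controller is measured on the output alone. A controller that knows the ARX system therefore has zero regret wherever the zeros lie, although its input may diverge. We determine what a controller that does not know the system can achieve without the minimum phase assumption. For almost every stable system with Gaussian noise, the optimal regret is $\sigma^2(J-1)T\pm O(\sqrt T\log T)$. The constant $J$ is the minimum, over subsets of the unstable zeros, of an explicit interpolation cost. Each unstable zero must either be stabilized or have its input mode diverge, in which case it costs exactly as much as an unstable pole. The optimum can be far below the variance of the best stabilizing regulator. The lower bound holds for all algorithms. It is attained by an algorithm, called PACE, that converts unknown zeros into poles by Prony extrapolation of its own input.

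## 1 Introduction

Minimum variance (MV) control is one of the few adaptive control problems in which the cost of learning is known down to its leading constant. The setting is an autoregressive system with exogenous inputs (ARX),
$$y_t=a_1y_{t-1}+\dots+a_py_{t-p}+b_1u_{t-1}+\dots+b_qu_{t-q}+w_t, \tag{1}$$
with output $y_t$, input $u_t$ and noise $w_t$ of variance $\sigma^2$. If $\theta=(a_1,\dots,a_p,b_1,\dots,b_q)'$ is known and $b_1\ne0$, the MV law makes $y_t=w_t$. A learning algorithm is judged by its regret
$$\mathcal R_T=\sum_{t=1}^T(y_t-w_t)^2 .$$
Lai and Wei [4] obtained the asymptotic regret $\sigma^2(p+q-1)\log T$. Singh, Mete, Kar and Kumar [1] gave finite-time bounds for their algorithm PIECE, which combines probing with clipping of the input.

Both papers assume that the system is minimum phase. The reason given in [1] is the internal stability of the MV law. However, $\mathcal R_T$ does not charge for the input, and the MV law has zero regret whether or not it is internally stable. This suggests a question.

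> *What is the optimal regret when the system is not minimum phase, and should a learner then keep its input bounded?*

One might guess that a diverging input reveals the unstable zeros so quickly that the regret stays small. One might instead guess that any parameter error makes divergence ruinous, so that the best stabilizing regulator sets the limit. Both guesses are wrong.

### 1.1 Our contributions

Let $A(z)=1-\sum_i a_iz^i$ and $B(z)=\sum_j b_jz^{j-1}$. Let $Z=\{\zeta:B(\zeta)=0,\ |\zeta|<1\}$ be the set of unstable zeros. For a subset $S\subseteq Z$ that is closed under conjugation, define
$$J_S(\theta)=\min\Big\{\sum_{k\ge0}h_k^2:\ H(z)=\sum_{k\ge 0} h_kz^k,\ \ H(0)=1,\ \ H=0\text{ on }S,\ \ H=1/A\text{ on }Z\setminus S\Big\},$$
and put $J(\theta)=\min_SJ_S(\theta)$.

1. **Lower bound.** For Gaussian noise, every algorithm has regret at least $\sigma^2(J-1)T-C\sqrt T\log T$ at almost every $\theta$. The leading term persists even if $\theta$ is known in advance to accuracy $e^{-o(T/\log T)}$.
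2. **Matching algorithm.** PACE has regret at most $\sigma^2(J-1)T+C\sqrt T\log T$ for sub-Gaussian martingale noise. It needs only $p$, $q$ and $T$.
3. **The price of clipping.** An algorithm whose inputs are of size $e^{o(T)}$ cannot beat the rate $\sigma^2(J_\emptyset-1)$. This rate is attained with inputs of size $O(\sqrt{\log T})$.

For a single unstable zero $\zeta$ the answer is
$$J-1=(\zeta^{-2}-1)\,\min\Big\{1,\ \big(1-1/A(\zeta)\big)^2\Big\}. \tag{2}$$
For stable $A$, letting the input diverge is thus strictly better exactly when $A(\zeta)<1/2$. With several zeros, it can be strictly optimal to stabilize some and let the others diverge.

### 1.2 Related Work

The self-tuning regulator was introduced in [3]. Logarithmic regret is established in [1, 4, 5], and Liu [6] recently proved the logarithm law for the unmodified least squares regulator with unknown gain. All of these results assume minimum phase.

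For known non-minimum phase systems, Åström [2] discusses the extreme sensitivity of the MV law to parameter errors. Peterka [7] found the best stabilizing regulator, whose output variance is $\sigma^2J_\emptyset$ in our notation. Adaptive designs for such systems seek internal stability or penalize the input [8, 9, 10]. Recent regret results for linear quadratic control assume a positive input penalty [11], or allow a singular one under an identifiability condition [12]. To our knowledge, the optimal value of $\mathcal R_T$ without the minimum phase assumption has not been studied.

The other extreme case of our formula is $J_Z=\prod_{\zeta\in Z}|\zeta|^{-2}$. Such products appear in entropy bounds for stabilizing controllers [13], in the signal-to-noise ratio needed to stabilize unstable poles [14], and in the theory of explosive autoregressions [15].

Several of our tools are classical. Analyzing least squares through a Gaussian prior goes back to [16, 17], and lower bounds for almost every parameter are in the spirit of [18]. Extrapolating sums of exponentials with Hankel matrices is Prony's method. It underlies the Shanks transformation [19], and related Hankel formulas are used in output regulation [20]. The quadratic loss of certainty equivalence is familiar from [21].

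### 1.3 Organization of the Paper

Section 2 gives the model and a formula for $J_S$. Section 3 describes PACE. Section 4 states the regret bounds and outlines their proofs. Section 5 evaluates the rate in three examples, and Section 6 lists open problems. Complete proofs of the bounds are in the appendices.

### 1.4 Notation

A prime denotes transposition without conjugation, and $L$ is the lag operator. All signals vanish for $t\le0$. A power series $H(z)=\sum_k h_kz^k$ is *stable* if $\|H\|_1=\sum_k|h_k|<\infty$. We write $\|H\|_2^2=\sum_k|h_k|^2$.

The positive constants $c,C$, and those in $O(\cdot)$, may change from line to line. They may depend on the system and the noise parameters, but not on $T$. "With high probability" (w.h.p.) means with probability at least $1-CT^{-2}$. In proofs we may therefore take $T$ to be large.

## 2 System Model

Let $p,q\ge1$. With $\phi_{t-1}=(y_{t-1},\dots,y_{t-p},u_{t-1},\dots,u_{t-q})'$, the system (1) reads $y_t=\theta'\phi_{t-1}+w_t$, or
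$$A(L)y=LB(L)u+w .$$
Our polynomials are in the lag variable, so their zeros are the reciprocals of those in [1].

**Assumption 1.** $A$ has no zero in $|z|\le1$, and $b_1\neq0$. The polynomial $B$ has no zero on $|z|=1$, and its zeros in $|z|<1$ are simple.

The first sentence is assumed in [1] as well. The second replaces minimum phase and excludes only a Lebesgue null set. Let $\Theta$ be the open set of parameters that satisfy Assumption 1.

An algorithm chooses $u_t$ as a measurable function of $y_1,\dots,y_t$ and a random seed $\omega$. It may depend on $T$. We put $U_T=\max\{1,|u_1|,\dots,|u_T|\}$.

**Assumption 2 (Sub-Gaussian noise).** The noise is adapted to a filtration $\{\mathcal F_t\}$ for which $\omega$ is $\mathcal F_0$-measurable. Moreover $\mathbb E[w_t^2\mid\mathcal F_{t-1}]=\sigma^2>0$, and $\mathbb E[e^{\gamma w_t}\mid\mathcal F_{t-1}]\le e^{\gamma^2\bar\sigma^2/2}$ for some $\bar\sigma$ and all $\gamma\in\mathbb R$.

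**Assumption 3 (Gaussian noise).** The $w_t$ are i.i.d. $N(0,\sigma^2)$ and independent of $\omega$.

### The interpolation cost

Call $S\subseteq Z$ *admissible* if it is closed under conjugation. Let $Z_0=Z\cup\{0\}$, and define $d_S$ on $Z_0$ by
$$d_S(0)=1,\qquad d_S(\zeta)=0\ \ (\zeta\in S),\qquad d_S(\zeta)=1/A(\zeta)\ \ (\zeta\in Z\setminus S).$$
The matrix $\Gamma=\big(1/(1-\zeta\tilde\zeta)\big)_{\zeta,\tilde\zeta\in Z_0}$ is invertible. Indeed, up to a permutation of columns it is the Gram matrix of the linearly independent series $1/(1-\zeta z)$. Put
$$\alpha=\Gamma^{-1}d_S,\qquad H_S(z)=\sum_{\zeta\in Z_0}\frac{\alpha_\zeta}{1-\zeta z}.$$

**Lemma 2.1.** $H_S$ has real coefficients and equals $d_S$ on $Z_0$. Every real stable $H$ that equals $d_S$ on $Z_0$ satisfies
$$\|H\|_2^2=\|H_S\|_2^2+\|H-H_S\|_2^2 .$$
Hence $J_S=\|H_S\|_2^2=\sum_\zeta\alpha_\zeta d_S(\zeta)=d_S'\Gamma^{-1}d_S$.

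*Proof.* The interpolation property is the equation $\Gamma\alpha=d_S$. Uniqueness of its solution gives $\alpha_{\bar\zeta}=\overline{\alpha_\zeta}$, so $H_S$ is real. The inner product of the coefficient sequences of $H$ and $H_S$ is $\sum_\zeta\alpha_\zeta H(\zeta)=\sum_\zeta\alpha_\zeta d_S(\zeta)$. This also holds for $H=H_S$, so $H-H_S$ is orthogonal to $H_S$. ∎

For $S=Z$, partial fractions show that $H_Z=\prod_{\zeta\in Z}(1-z/\zeta)/(1-\zeta z)$. This function has constant modulus on the unit circle, which gives $J_Z=\prod_\zeta|\zeta|^{-2}$.

For $Z=\{\zeta\}$, the constraint is $\sum_{k\ge1}h_k\zeta^k=d_S(\zeta)-1$. The Cauchy–Schwarz inequality and its equality case then give (2).

## 3 PACE: An adaptive minimum variance control algorithm

PACE estimates the system, selects a set $S$, starts the corresponding input modes, and then runs a fixed nonlinear feedback law.

***Converting zeros into poles.*** Let $S$ be admissible, $r=|S|$, and
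$$F(z)=\prod_{\zeta\in S}(1-z/\zeta),\qquad G=B/F,\qquad v=F(L)u .$$
The output depends on $u$ only through $v$, since $A(L)y=LG(L)v+w$. When $u$ is exponentially large, a fixed estimate of $F$ is useless for steering $v$. The following identity removes the need for one. Put
$$\bar u_t=(u_{t-1},\dots,u_{t-r})',\qquad \bar v_t=(v_{t-1},\dots,v_{t-r})',\qquad M_t=(u_{t-i-j})_{1\le i,j\le r}.$$

**Lemma 3.1.** If $M_t$ is invertible and $u_t=\bar u_t'M_t^{-1}\bar u_t+\nu_t$, then
$$(F(L)v)_t=\nu_t+\bar v_t'M_t^{-1}\bar v_t .$$

*Proof.* Write $F(z)=1+f_1z+\dots+f_rz^r$ and $f=(f_1,\dots,f_r)'$. Then $\bar v_t=\bar u_t+M_tf$ and $(F(L)v)_t=u_t+2f'\bar u_t+f'M_tf$. Since $M_t$ is symmetric,
$$\bar v_t'M_t^{-1}\bar v_t=\bar u_t'M_t^{-1}\bar u_t+2f'\bar u_t+f'M_tf .$$
Subtracting gives the claim. ∎

The rule for $u_t$ in the lemma contains no system coefficient. If all $r$ modes of $u$ are large while $v$ is moderate, then $M_t^{-1}$ is small and $F(L)v\approx\nu$. The transfer function $zGF/A$ from $u$ to $y$ is thereby replaced by $zG/(AF)$ from $\nu$ to $y$. The true zeros in $S$ have become poles, and feedback can move poles robustly.

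***The outer regulator.*** Define
$$P=\frac{H_S}{F},\qquad Q=\frac{AH_S-1}{zG},\qquad\text{so that}\qquad AFP-zGQ=1. \tag{3}$$
By the interpolation conditions, $P$ and $Q$ are real rational functions with no poles in $|z|\le1$, and $P(0)=1$.

**Algorithm 1: Prony-Assisted Certainty Equivalence (PACE)**

Set $n=\lceil\sqrt T\rceil$, $k_0=\lceil\sqrt{\log T}\rceil$ and $t_0=n+k_0$.

1. *Exploration.* For $t\le n$, apply i.i.d. uniform signs $u_t=e_t\in\{\pm1\}$.
2. *Estimates.* Compute $\hat\theta=(\sum_{t\le n}\phi_{t-1}\phi_{t-1}')^{-1}\sum_{t\le n}\phi_{t-1}y_t$. Choose $\hat S$ to minimize $J_S(\hat\theta)$, and put $r=|\hat S|$. Form $\hat P,\hat Q$ from $(\hat\theta,\hat S)$ by (3).
3. *Seeding.* For $1\le k\le k_0$, apply $u_{n+k}=\sum_{\zeta\in\hat S}\zeta^{-k}$.
4. *Exploitation.* Put $\nu_t=0$ for $t\le t_0$. For $t>t_0$, solve $(\hat P(L)\nu)_t=(\hat Q(L)y)_t$ for $\nu_t$, and apply
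$$u_t=\bar u_t'M_t^{-1}\bar u_t+\nu_t .$$

If $r=0$, the first term in the last formula is zero. If any step is undefined, PACE applies zero input from then on.

## 4 Regret Analysis

### 4.1 Upper Bound

**Theorem 4.1.** Under Assumptions 1 and 2, the regret of PACE satisfies w.h.p.
$$\mathcal R_T\le\sigma^2\big(J(\theta)-1\big)T+C\sqrt T\log T .$$
If PACE is run with $\hat S=\emptyset$ instead, then w.h.p. the same bound holds with $J_\emptyset$ in place of $J$, and $U_T\le C\sqrt{\log T}$.

*Outline of Proof.* Exploration leaves an estimation error of order $\varepsilon=T^{-1/4}\sqrt{\log T}$. Seeding raises the selected modes to a size $e^{\Theta(\sqrt{\log T})}$. This is far above the noise and far below $1/\varepsilon$, so it barely affects the output. An induction shows that the modes keep growing and that the error term in Lemma 3.1 decays geometrically.

The resulting transfer function from $w$ to $y$ satisfies the interpolation conditions of the *true* system exactly. By Lemma 2.1, its excess variance is $O(\varepsilon^2)$. The full proof is in Appendix B.

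### 4.2 Lower Bound

No positive lower bound can hold at every parameter, since an algorithm may apply the MV law of a lucky guess. We show that an extremely small uncertainty about the unstable zeros is enough.

Fix $\theta^\circ\in\Theta$, and factor its input polynomial as $B^\circ=B_{\rm st}\prod_{j=1}^NF_j^\circ$. Here $B_{\rm st}$ has no zero in $|z|\le1$. Each $F_j^\circ$ is a real polynomial with constant term $1$ and degree $r_j\in\{1,2\}$. It corresponds to a real zero or to a conjugate pair in $Z$. Let $f_j^\circ\in\mathbb R^{r_j}$ collect its other coefficients.

Define a prior $\pi_{\theta^\circ,\eta}$ by keeping $A$ and $B_{\rm st}$ fixed, and replacing the $f_j^\circ$ by independent vectors $f_j\sim N(f_j^\circ,\eta^2I)$.

**Theorem 4.2.** Let Assumption 3 hold, let $\mathcal K\subset\Theta$ be compact, and let $\theta^\circ\in\mathcal K$ and $0<\eta\le T^{-12}$. Draw $\theta\sim\pi_{\theta^\circ,\eta}$ independently of the seed and the noise. Then every algorithm, even one that knows $\theta^\circ$, $\eta$ and $\sigma$, satisfies w.h.p.
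$$\mathcal R_T\ge\sigma^2\max\Big\{\big(J(\theta^\circ)-1\big)T,\ \big(J_\emptyset(\theta^\circ)-1\big)T-C\log U_T\Big\}-C\sqrt{T\log T\,\log(1/\eta)} .$$
The constants depend only on $\mathcal K$ and $\sigma$.

*Outline of Proof.* For $\zeta\in Z_0$, put
$$\xi_t(\zeta)=\sum_{k\ge0}\zeta^kw_{t-k}.$$
If $y=H(L)w$, the time average of $y_t\xi_t(\zeta)$ tends to $\sigma^2H(\zeta)$. We show that, under any algorithm with regret $O(T)$, this average can take only two values.

While the input mode of $\zeta$ stays moderate, the system equation forces the value $\sigma^2/A(\zeta)$. Once the mode is large, it keeps growing like $\zeta^{-t}$. Then $\xi_t(\zeta)$ is nearly a normalized posterior error, which is uncorrelated with everything observed so far. This forces the value $0$. Projecting $y$ on the signals $\xi(\zeta)$ gives the bound. The full proof is in Appendix D.

**Corollary 4.3.** Let Assumption 3 hold, and fix an algorithm for each horizon $T$. For Lebesgue almost every $\theta\in\Theta$ there is a constant $C$ such that
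$$\mathcal R_T\ge\sigma^2\max\Big\{\big(J(\theta)-1\big)T,\ \big(J_\emptyset(\theta)-1\big)T-C\log U_T\Big\}-C\sqrt T\log T \tag{4}$$
fails with a probability that is summable in $T$. In particular, if the algorithm does not depend on $T$, then $\liminf_T\mathcal R_T/T\ge\sigma^2(J(\theta)-1)$ almost surely.

Theorem 4.1 and Corollary 4.3 identify the optimal regret up to $O(\sqrt T\log T)$. They also explain the roles of minimum phase and clipping.

- $J=1$ holds only if $H\equiv1$ is feasible, that is, if $A=1$ on $Z$. When $Z\ne\emptyset$, this defines a null set. So for almost every system, minimum phase is *necessary* for sublinear regret, even though the input is free.
- If $J<J_\emptyset$, an algorithm with the optimal rate must use inputs of size $e^{cT}$. Clipping at any subexponential level costs an additional $\sigma^2(J_\emptyset-J)T-o(T)$.

## 5 Examples

The values below are computed from the formula for $J_S$, not from simulations. In all three examples $A(z)=1-0.9z$, so the uncontrolled output variance is about $5.263\,\sigma^2$.

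| Example | $B(z)$ | $J_\emptyset$ | $J_Z$ | $J$ | Optimal $S$ |
|---|---|---|---|---|---|
| I | $1-1.1z$ | 5.253 | 1.210 | 1.210 | $Z$ |
| II | $1+1.1z$ | 1.043 | 1.210 | 1.043 | $\emptyset$ |
| III | $1-1.44z^2$ | 4.966 | 2.074 | 1.609 | $\{5/6\}$ |

In Example I the best stabilizing regulator achieves almost nothing, and its regret rate is $20.25$ times the optimal one. At the exact parameter, the exploitation law is
$$u_t=\frac{u_{t-1}^2}{u_{t-2}}-\frac{12}{11}\,y_t+0.99\,y_{t-1}.$$
Unlike the MV law, it tolerates small errors in the coefficients. By (2), the ratio of the two regret rates is unbounded over systems with one unstable zero.

In Example III the zeros are $\pm\zeta$ with $\zeta=5/6$. Write $d_\pm=d_S(\pm\zeta)$. Splitting $H$ into its even and odd parts gives
$$J_S-1=(\zeta^{-4}-1)\Big[\Big(\frac{d_++d_-}{2}-1\Big)^2+\zeta^2\Big(\frac{d_+-d_-}{2}\Big)^2\Big],$$
where $d_+\in\{0,4\}$ and $d_-\in\{0,4/7\}$. The optimum lets the mode of $5/6$ diverge and stabilizes the mode of $-5/6$.

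## 6 Conclusion

We have determined the optimal regret rate of adaptive MV control for almost every stable ARX system with Gaussian noise. A learner cannot remove an unstable zero for free, but it can exchange that zero for an unstable pole. Choosing the best set of such exchanges is optimal among all algorithms. The exchange requires an exponentially growing input, so it describes the limits of the criterion $\mathcal R_T$ and is not a design for a bounded actuator.

Three questions remain open. Our lower bound uses Gaussian noise, and for other noise laws nonlinear estimation might lower the rate. PACE needs the horizon, and a doubling argument does not apply directly because diverged modes are costly to reset. Finally, systems with several inputs require an analogue of $J$ that accounts for zero directions.

## References

[1] R. Singh, A. Mete, A. Kar, P. R. Kumar. Finite time regret bounds for minimum variance control of autoregressive systems with exogenous inputs. arXiv:2305.16974, 2023.

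[2] K. J. Åström. *Introduction to Stochastic Control Theory*. Academic Press, 1970.

[3] K. J. Åström, B. Wittenmark. On self tuning regulators. *Automatica* 9, 1973.

[4] T. L. Lai, C. Z. Wei. Asymptotically efficient self-tuning regulators. *SIAM J. Control Optim.* 25, 1987.

[5] L. Guo. Convergence and logarithm laws of self-tuning regulators. *Automatica* 31, 1995.

[6] Z. Liu. Control and identification in least-squares self-tuning regulation with unknown input gain. arXiv:2609.11831, 2026.

[7] V. Peterka. On steady state minimum variance control strategy. *Kybernetika* 8, 1972.

[8] K. J. Åström, B. Wittenmark. Analysis of a self-tuning regulator for nonminimum phase systems. *IFAC Symposium on Stochastic Control*, 1974.

[9] D. W. Clarke, P. J. Gawthrop. Self-tuning controller. *Proc. IEE* 122, 1975.

[10] S. Lale, K. Azizzadenesheli, B. Hassibi, A. Anandkumar. Finite-time system identification and adaptive control in autoregressive exogenous systems. arXiv:2108.11959, 2021.

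[11] Z. Liu. Minimax regret rates for adaptive LQG control on fixed parameter sets. arXiv:2611.01739, 2026.

[12] L. Vignola, M. Zeilinger, B. D. Lee. Polylogarithmic regret via certainty equivalence in degenerate LQR. arXiv:2611.21927, 2026.

[13] S. Fang, Q. Zhu. Fundamental limits of controlled stochastic dynamical systems: an information-theoretic approach. arXiv:2012.12174, 2020.

[14] J. H. Braslavsky, R. H. Middleton, J. S. Freudenberg. Feedback stabilization over signal-to-noise ratio constrained channels. *IEEE Trans. Automat. Control* 52, 2007.

[15] T. L. Lai, C. Z. Wei. Asymptotic properties of general autoregressive models and strong consistency of least-squares estimates of their parameters. *J. Multivariate Anal.* 13, 1983.

[16] J. Sternby. On consistency for the method of least squares using martingale theory. *IEEE Trans. Automat. Control* 22, 1977.

[17] P. R. Kumar. Convergence of adaptive control schemes using least-squares parameter estimates. *IEEE Trans. Automat. Control* 35, 1990.

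[18] J. Rissanen. Universal coding, information, prediction, and estimation. *IEEE Trans. Inform. Theory* 30, 1984.

[19] D. Shanks. Non-linear transformations of divergent and slowly convergent sequences. *J. Math. and Phys.* 34, 1955.

[20] S. Wang, M. Guay, Z. Chen, R. D. Braatz. A nonparametric learning framework for nonlinear robust output regulation. arXiv:2309.14645, 2023.

[21] H. Mania, S. Tu, B. Recht. Certainty equivalence is efficient for linear quadratic control. *NeurIPS*, 2019.

## A Organization of the Appendix

Appendix B proves Theorem 4.1, using the estimation bound of Appendix C. Appendix D proves Theorem 4.2 and Corollary 4.3. Appendix E contains the two concentration lemmas used throughout. We write $W=\sqrt{\log T}$.

## B Regret Analysis of PACE (Proofs)

We work on the event on which the conclusions of Lemmas C.1 and E.2 hold. The rest of the argument is deterministic. With $\varepsilon=WT^{-1/4}$, we have $\|\hat\theta-\theta\|\le C\varepsilon$ and $|w_t|\le CW$.

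### B.1 The closed loop

By Assumption 1, the number of unstable zeros is constant near $\theta$. They depend smoothly on the parameter, in a way that commutes with conjugation. Hence $\hat\theta\in\Theta$, and $\hat S=\{\hat\zeta_1,\dots,\hat\zeta_r\}$ corresponds to an admissible set $S=\{\zeta_1,\dots,\zeta_r\}\subseteq Z$ with $|\hat\zeta_i-\zeta_i|\le C\varepsilon$. There are finitely many admissible sets and each $J_S$ is continuous. So for large $T$, the minimizing choice of $\hat S$ gives $J_S(\theta)=J(\theta)$.

Let $F,G,P,Q$ belong to $(\theta,S)$. Choose $R>1$ such that $B$ has no zero in $1\le|z|\le R$ and $R|\zeta|<1$ for all $\zeta\in Z$. For parameters near $\theta$, the functions in (3) are analytic in $|z|\le R$, and their values on $|z|=R$ are smooth in the parameter. Cauchy's estimates give
$$\|\hat P-P\|_1+\|\hat Q-Q\|_1\le C\varepsilon .$$
Put $\Delta=AF\hat P-zG\hat Q$. By (3), $\|\Delta-1\|_1\le C\varepsilon$. By the Neumann series, $1/\Delta$ is stable and $\|1/\Delta-1\|_1\le C\varepsilon$.

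We now omit the argument $L$ of filters, and define
$$v=Fu,\qquad \psi=Fv-\nu,\qquad \delta=\hat PFv-\hat Qy .$$
Eliminating $v$ or $y$ by means of $Ay=LGv+w$ gives
$$\Delta y=F\hat Pw+LG\delta,\qquad \Delta v=\hat Qw+A\delta . \tag{5}$$
As long as PACE is well defined, the definition of $\nu$ gives
$$\delta_t=(\hat P\psi)_t-\mathbf 1_{\{t\le t_0\}}(\hat Qy)_t . \tag{6}$$

Let $E_i(z)=F(z)/(1-z/\zeta_i)$, and define the modes $m^{(i)}=E_iu$. Lagrange interpolation gives $\sum_iE_i(z)/E_i(\zeta_i)=1$ when $r\ge 1$. Therefore
$$m_t^{(i)}=m^{(i)}_{t-1}/\zeta_i+v_t,\qquad u_t=\sum_{i=1}^rm^{(i)}_t/E_i(\zeta_i). \tag{7}$$
Fix $\rho\in(0,1)$ larger than $|\zeta|$ for every $\zeta\in Z$.

### B.2 Exploration and seeding

**Lemma B.1.** For $t\le t_0$ we have $|v_t|+|\psi_t|\le C$ and $|y_t|\le CW$. Moreover $|m^{(i)}_{t_0}|\ge c\rho^{-k_0}$ for each $i$.

*Proof.* For $t\le n+r$ the inputs are bounded by a constant, and so is $v_t$. For $r<k\le k_0$,
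$$v_{n+k}=\sum_jF(\hat\zeta_j)\hat\zeta_j^{-k}=O(\varepsilon e^{Ck_0})=o(1).$$
Since $\nu_t=0$ for $t\le t_0$, this also bounds $\psi_t$. The bound on $y_t$ follows from the stability of $1/A$.

Next, $m^{(i)}_{t_0}=\sum_jE_i(\hat\zeta_j)\hat\zeta_j^{-k_0}$. The terms with $j\ne i$ are $O(\varepsilon e^{Ck_0})=o(1)$, because $E_i(\zeta_j)=0$. The term with $j=i$ has modulus at least $c\rho^{-k_0}$, because $E_i(\zeta_i)\ne0$. ∎

### B.3 Exploitation

**Lemma B.2.** PACE is well defined up to time $T$, and $|\psi_t|\le CW^2\rho^{t-n}$ for $t_0<t\le T$. For all $t\le T$ we have $|v_t|+|\delta_t|\le CW$.

*Proof.* Let $C_1\ge1$ bound $|\psi_s|$ for $s\le t_0$. Suppose, for some $t\ge t_0$, that PACE is well defined up to time $t$ and that $|\psi_s|\le C_1$ for all $s\le t$. This is true for $t=t_0$.

All filters in (5) and (6) are causal and stable. Hence $|\delta_s|+|v_s|\le CW$ for $s\le t$, with $C$ independent of $t$. If $r=0$, then $\psi_{t+1}=0$ and the induction step is complete.

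Let $r\ge1$. Since $k_0\ge W$, we have $W^2\rho^{k_0}\to0$. By (7) and Lemma B.1,
$$|m_t^{(i)}|\ge|\zeta_i|^{-(t-t_0)}\Big(|m^{(i)}_{t_0}|-\frac{CW}{1-\rho}\Big)\ge c\rho^{-(t-n)} .$$
Running (7) backwards gives $m^{(i)}_{t-k}=\zeta_i^km^{(i)}_t+O(W)$ for $0\le k\le2r$. Let $\Lambda=(\zeta_i^{\,k})_{1\le k,i\le r}$, which is an invertible Vandermonde matrix. The second formula in (7) yields
$$M_{t+1}=\Lambda\,\operatorname{diag}\Big(\frac{m_t^{(i)}}{\zeta_iE_i(\zeta_i)}\Big)\Lambda'+O(W).$$
The smallest singular value of $M_{t+1}$ is thus at least $c\rho^{-(t-n)}-CW$. So $M_{t+1}$ is invertible and $\|M_{t+1}^{-1}\|\le C\rho^{t-n}$. By Lemma 3.1,
$$|\psi_{t+1}|=|\bar v_{t+1}'M_{t+1}^{-1}\bar v_{t+1}|\le CW^2\rho^{t-n}\le CW^2\rho^{k_0}\le1\le C_1$$
for large $T$. This closes the induction. ∎

### B.4 Bounding the cumulative regret

*Proof of Theorem 4.1.* By Lemmas B.1 and B.2 and (6), $\sum_{t\le T}|\delta_t|\le Ct_0W$. By (5),
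$$y-w=(\tilde H-1)w+\tilde\delta,\qquad \tilde H=F\hat P/\Delta,\qquad\tilde\delta=\Delta^{-1}LG\delta .$$
Both terms on the right are bounded by $CW$ at each time, and $\sum_{t\le T}|\tilde\delta_t|\le Ct_0W$. Lemma E.2 holds for all filters simultaneously, so it applies to the data-dependent filter $\tilde H-1$. Therefore
$$\mathcal R_T\le\sigma^2T\|\tilde H-1\|_2^2+C\sqrt T\log T+Ct_0W^2 .$$

We have $\tilde H(0)=1$, and $\tilde H=0$ on $S$. For $\zeta\in Z\setminus S$ we have $G(\zeta)=0$, so $\Delta(\zeta)=A(\zeta)F(\zeta)\hat P(\zeta)$ and $\tilde H(\zeta)=1/A(\zeta)$. Thus $\tilde H=d_S$ on $Z_0$. Also $\|\tilde H-H_S\|_1\le C\varepsilon$, since $H_S=FP$. Lemma 2.1 gives
$$\|\tilde H-1\|_2^2=\|\tilde H\|_2^2-1\le J_S(\theta)-1+C\varepsilon^2 .$$
Both $T\varepsilon^2$ and $t_0W^2$ are $O(\sqrt T\log T)$, which proves the regret bound.

If $\hat S=\emptyset$ is imposed, the same argument applies with $S=\emptyset$. In that case $u=v$, so $U_T\le CW$ by Lemma B.2. ∎

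## C Estimation Error

**Lemma C.1.** Under Assumptions 1 and 2, w.h.p. $\hat\theta$ is well defined and $\|\hat\theta-\theta\|\le CW/\sqrt n$.

*Proof.* For a unit vector $\gamma\in\mathbb R^{p+q}$ and $t\le n$, we have $\gamma'\phi_{t-1}=(H_\gamma(L)w+K_\gamma(L)e)_t$, where
$$H_\gamma=\frac{1}{A}\sum_{i\le p}\gamma_iz^i,\qquad K_\gamma=\sum_{j\le q}\gamma_{p+j}z^j+zBH_\gamma .$$
The linear map $\gamma\mapsto(H_\gamma,K_\gamma)$ is injective. The coefficients of these series decay geometrically, uniformly in $\gamma$. Since $\sqrt n\log T=o(n)$, Lemma E.2 gives
$$cnI\preceq\sum_{t\le n}\phi_{t-1}\phi_{t-1}'\preceq CnI .$$
Lemma E.1, applied to each coordinate, then gives $\|\sum_{t\le n}\phi_{t-1}w_t\|\le CW\sqrt n$. The claim follows from the normal equations. ∎

## D Lower Bound on the Regret (Proofs)

In Sections D.1–D.4, the objects $Z$, $d_S$, $H_S$ and $J_S$ refer to the centre $\theta^\circ$. The polynomial $B=B_{\rm st}\prod_jF_j$ is the random input polynomial, and $\mathcal F_t=\sigma(\theta,\omega,w_1,\dots,w_t)$.

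On $\mathcal K$, the unstable zeros stay away from $0$, from the unit circle and from each other. In particular, the non-real ones stay away from the real axis. Also $|A(\zeta)|$ is bounded below. All constants below are therefore uniform in $\theta^\circ$, $\eta$ and the algorithm.

Put $\mathcal E=\sqrt{T\log T\log(1/\eta)}$, so that $\mathcal E\ge\sqrt T\log T$. We may assume that $Z\neq\emptyset$ and $\mathcal E\le T$, since otherwise the theorem follows from $\mathcal R_T\ge0$. Choose an integer $1\le\ell\le C\log(1/\eta)$ with $|\zeta|^\ell\le\eta^2$ for all $\zeta\in Z$. Then $\ell=O(T)$ and $\ell+W\sqrt{\ell T}=O(\mathcal E)$.

Call a sample path *good* if:

- $\mathcal R_T\le\sigma^2T\max_{\mathcal K}J_\emptyset$;
- $\|f_j-f_j^\circ\|\le T\eta$ for every $j$;
- the conclusion of Lemma E.2 holds, and so does that of Lemma E.1 for each of the $O(T)$ sequences to which it is applied below.

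A path that violates the first condition satisfies the theorem trivially, and the other conditions hold w.h.p. It thus suffices to treat good paths. On a good path,
$$\sum_{t\le T}(y_t^2+w_t^2)\le CT,\qquad |\xi_t(\zeta)|\le CW\quad(t\le T,\ \zeta\in Z_0). \tag{8}$$

### D.1 The divergence time of a mode

Fix $j$ and a zero $\zeta$ of $F_j^\circ$. Write $F,F^\circ,f,f^\circ,r$ without the index $j$, and $\xi_t=\xi_t(\zeta)$. Define
$$x_t=\big((B/F)(L)u\big)_{t-1},\qquad X_t=(x_t,\dots,x_{t-r+1})',\qquad g_t=(A(L)y)_t-w_t .$$
The polynomial $B/F$ does not involve $f$. The system equation says that $F(L)x=g$, that is,
$$(A(L)y)_t-x_t=f'X_{t-1}+w_t . \tag{9}$$

Put $m_t=\mu'X_t$, where $\mu=1$ if $r=1$ and $\mu=(1,-1/\bar\zeta)'$ if $r=2$. Since $X_t$ is real, and $\zeta$ is not real when $r=2$, we have $\|X_t\|\le C|m_t|$. Also $(1-L/\zeta)m=F^\circ(L)x$. On a good path this gives
$$m_t=m_{t-1}/\zeta+g_t+\beta_t,\qquad|\beta_t|\le CT^{-11}|m_{t-1}|,\qquad\sum_{t\le T}g_t^2\le CT, \tag{10}$$
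where $\beta_t=(f^\circ-f)'X_{t-1}$.

Let $\tau=\tau_\zeta$ be the first $t\le T$ with $|m_t|\ge T^6$, and let $\tau=T+1$ if there is none. Replacing $\zeta$ by $\bar\zeta$ conjugates $m_t$, so $\tau_{\bar\zeta}=\tau_\zeta$.

**Lemma D.1.** On a good path, $m_s/m_t=\zeta^{t-s}(1+O(T^{-4}))$ for $\tau\le s\le t\le T$. Moreover $T-\tau\le C\log U_T$.

*Proof.* If $|m_{t-1}|\ge T^6$, then (10) gives $m_t=(1+O(T^{-5}))m_{t-1}/\zeta$. In particular $|m_t|\ge T^6$. The first claim follows by induction and multiplication.

If $\tau\le T$, it follows that $|m_T|\ge\frac12T^6|\zeta|^{-(T-\tau)}$. On the other hand $|m_T|\le CU_T$, because $m_T$ is a combination of at most $q$ inputs with bounded coefficients. This proves the second claim. ∎

### D.2 Before divergence

**Lemma D.2.** On a good path, for $s<\tau-\ell$,
$$\sum_{t\le s}y_t\xi_t=\frac{\sigma^2s}{A(\zeta)}+O(\mathcal E).$$

*Proof.* For $t<\tau$ we have $|m_t|<T^6$ and $|\beta_t|\le CT^{-5}$. Solving (10) backwards gives, for $t\le s$,
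$$m_t=\zeta^\ell m_{t+\ell}-\sum_{k=1}^\ell\zeta^k(g_{t+k}+\beta_{t+k}).$$
The first term has modulus at most $\eta^2T^6\le1$. Young's convolution inequality now gives $\sum_{t\le s}|m_t|^2\le CT$.

For an $\{\mathcal F_t\}$-adapted sequence $\varphi$, write $[\varphi]=\sum_{t\le s}\varphi_t\xi_t$. Since $\xi_t=\zeta\xi_{t-1}+w_t$,
$$[L\varphi]=\zeta[\varphi]-\zeta\varphi_s\xi_s+\sum_{t\le s}\varphi_{t-1}w_t .$$
If $\sum_{t\le s}|\varphi_t|^2\le CT$, the last two terms are $O(W\sqrt T)$, by (8) and Lemma E.1. Applying this to $\varphi=y,Ly,\dots,L^{p-1}y$ and to $\varphi=m$ gives
$$[A(L)y]=A(\zeta)[y]+O(\mathcal E),\qquad [g]=[m]-[Lm]/\zeta-[\beta]=O(\mathcal E).$$
By Lemmas E.1 and E.2,
$$[w]=\sum_{t\le s}w_t^2+\zeta\sum_{t\le s}\xi_{t-1}w_t=\sigma^2s+O(\mathcal E).$$
The claim follows from $A(L)y=g+w$. ∎

### D.3 After divergence

**Lemma D.3.** On a good path, for $\tau+\ell<s\le T-\ell$,
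$$\sum_{\tau+\ell<t\le s}y_t\xi_t=O(\mathcal E).$$

*Proof.* *Step 1: the posterior.* Let $\mathcal G_t=\sigma(\omega,(f_i)_{i\ne j},y_1,\dots,y_t)$. The variables $x_t$, $X_t$ and $m_t$ are $\mathcal G_{t-1}$-measurable. So (9) is a linear regression with observed regressors, Gaussian noise and a Gaussian prior.

By Bayes' formula, the law of $f$ given $\mathcal G_t$ is $N(\hat f_t,\sigma^2V_t^{-1})$, where
$$V_t=\frac{\sigma^2}{\eta^2}I+\sum_{k\le t}X_{k-1}X_{k-1}',\qquad V_t(\hat f_t-f)=\frac{\sigma^2}{\eta^2}(f^\circ-f)+\sum_{k\le t}X_{k-1}w_k . \tag{11}$$
When $m_{t-1}\ne0$, define
$$\tilde\xi_t=\frac{\mu'V_t(\hat f_t-f)}{m_{t-1}},\qquad \hat\xi_t=\frac{\mu'V_t(\hat f_t-\hat f_{t+\ell})}{m_{t-1}},$$
the latter for $t\le T-\ell$.

*Step 2: both quantities approximate $\xi_t$.* Consider a good path and $\tau+\ell<t\le T$. Lemma D.1 gives $|m_{t-1}|\ge\frac12T^6\eta^{-2}$. For $k\le\tau$, both $|m_{k-1}/m_{t-1}|$ and $|\zeta|^{t-k}$ are therefore at most $2\eta^2$. For $k>\tau$, Lemma D.1 applies directly. Hence
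$$\sum_{k\le t}\Big|\frac{m_{k-1}}{m_{t-1}}-\zeta^{t-k}\Big|\le CT^{-4}.$$
Substituting in (11), and using $\|X_k\|\le C|m_k|$ and $\|f-f^\circ\|\le T^{-11}$, we get
$$|\tilde\xi_t-\xi_t|\le CT^{-3},\qquad\|V_t\|\le C_2|m_{t-1}|^2,\qquad\|V_t(\hat f_t-f)\|\le CW|m_{t-1}|, \tag{12}$$
for a constant $C_2$.

We also have $\lambda_{\min}(V_t)\ge c|m_{t-1}|^2$. This is clear for $r=1$. For $r=2$, the map $X\mapsto\mu'X$ is a real linear isomorphism from $\mathbb R^2$ to $\mathbb C$. So for a real unit vector $\gamma$, there is $\kappa\in\mathbb C$ with $|\kappa|\ge c$ and $\gamma'X=\operatorname{Re}(\kappa\mu'X)$ for all $X$. Therefore
$$\gamma'V_t\gamma\ge\big(\operatorname{Re}(\kappa m_{t-1})\big)^2+\big(\operatorname{Re}(\kappa m_{t-2})\big)^2\ge c|m_{t-1}|^2 .$$
The last step holds because $m_{t-2}/m_{t-1}=\zeta(1+O(T^{-4}))$ is bounded and stays away from the real axis.

It follows that $\|\hat f_t-f\|\le CW/|m_{t-1}|$. For $t\le T-\ell$, we use this bound at time $t+\ell$ to get
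$$|\tilde\xi_t-\hat\xi_t|\le C|m_{t-1}|\,\|\hat f_{t+\ell}-f\|\le CW\Big|\frac{m_{t-1}}{m_{t+\ell-1}}\Big|\le CW\eta^2 .$$
Thus $|\hat\xi_t-\xi_t|\le CT^{-3}$. By (8), it suffices to prove the lemma with $\hat\xi_t$ in place of $\xi_t$.

*Step 3: concentration.* On the whole probability space, define for $t\le T-\ell$
$$\Omega_t=\{\tau+\ell<t,\ \|V_t\|\le C_2|m_{t-1}|^2\}\in\mathcal G_t,\qquad D_t=y_t\hat\xi_t\mathbf 1_{\Omega_t}.$$
Note that $m_{t-1}\neq0$ on $\Omega_t$.

Given $\mathcal G_t$, the vector $V_t(\hat f_t-f)$ has law $N(0,\sigma^2V_t)$. So the real and imaginary parts of $y_t\tilde\xi_t\mathbf 1_{\Omega_t}$ are conditionally centred Gaussian, with variance at most $Cy_t^2$. The conditional mean of this variable given $\mathcal G_{t+\ell}$ is $D_t$. Jensen's inequality gives
$$\mathbb E\big[e^{\gamma\operatorname{Re}D_t}\mid\mathcal G_t\big]\le e^{C\gamma^2y_t^2/2}\qquad(\gamma\in\mathbb R),$$
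and likewise for the imaginary part.

Since $D_t$ is $\mathcal G_{t+\ell}$-measurable, Lemma E.1 applies along each residue class $i$ modulo $\ell$. Let $Y_i$ be the sum of $y_t^2$ over that class. On a good path, the Cauchy–Schwarz inequality and (8) give
$$\Big|\sum_{t\le s}D_t\Big|\le CW\sum_{i=1}^\ell\sqrt{1+Y_i}\le CW\sqrt{\ell(\ell+T)}=O(\mathcal E).$$
By (12), on a good path $\Omega_t$ occurs exactly when $t>\tau+\ell$. This completes the proof. ∎

### D.4 Proof of Theorem 4.2

Let $S(t)=\{\zeta\in Z:\tau_\zeta\le t\}$. These sets are admissible and increase with $t$. We claim that on a good path
$$\sum_{t\le s}y_t\xi_t(\zeta)=\sigma^2\sum_{t\le s}d_{S(t)}(\zeta)+O(\mathcal E)\qquad(s\le T,\ \zeta\in Z_0). \tag{13}$$

For $\zeta\in Z$, Lemmas D.2 and D.3 cover all but at most $3\ell+1$ times. By (8) and the Cauchy–Schwarz inequality, these times contribute $O(W\sqrt{\ell T})$ on the left. They contribute $O(\ell)$ on the right.

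For $\zeta=0$, the left side is $\sum_{t\le s}w_t^2+\sum_{t\le s}(y_t-w_t)w_t$. Since $y_t-w_t$ is $\mathcal F_{t-1}$-measurable, Lemmas E.1 and E.2 give (13) in this case too.

Now split $\{1,\dots,T\}$ into at most $|Z|+1$ intervals on which $S(t)$ is constant. Let $I$ be one of them, with value $S$. Put
$$y^S=H_S(L)w=\sum_{\zeta\in Z_0}\alpha_\zeta\,\xi(\zeta).$$
Equation (13) and Lemma 2.1 give the first estimate below, and Lemma E.2 gives the second:
$$\sum_{t\in I}y_ty^S_t=\sigma^2|I|J_S+O(\mathcal E),\qquad\sum_{t\in I}(y^S_t)^2=\sigma^2|I|J_S+O(\mathcal E).$$
Since $y_t^2\ge2y_ty^S_t-(y^S_t)^2$, we obtain $\sum_{t\in I}y_t^2\ge\sigma^2|I|J_S-C\mathcal E$.

By (13) with $\zeta=0$ and Lemma E.2, $\mathcal R_T=\sum_{t\le T}y_t^2-\sigma^2T+O(\mathcal E)$. Summing over the intervals yields
$$\mathcal R_T\ge\sigma^2\sum_{t\le T}\big(J_{S(t)}-1\big)-C\mathcal E .$$
The first term of the maximum in the theorem follows from $J_{S(t)}\ge J$. By Lemma D.1, $S(t)$ is nonempty for at most $1+C\log U_T$ times. Since $J_S\ge1$ always, the second term follows as well. ∎

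### D.5 Proof of Corollary 4.3

Near any point of $\Theta$, the coefficients of $A$, of $B_{\rm st}$ (of degree at most $q-1-|Z|$) and of the $F_j$ form smooth coordinates. To see this, suppose that a variation $(\dot B_{\rm st},\dot F_1,\dots,\dot F_N)$ leaves the product unchanged to first order. By coprimeness, $F_j$ divides $\dot F_j$. Since $\deg\dot F_j\le r_j$ and $\dot F_j(0)=0$, we get $\dot F_j=0$, and then $\dot B_{\rm st}=0$. The dimensions agree, so the inverse function theorem applies.

Take compact coordinate boxes $\mathcal K'\subset\operatorname{int}\mathcal K$, and let $\eta=T^{-12}$. By Lemma 2.1, $J$ and $J_\emptyset$ are Lipschitz on $\mathcal K$. Let $p_T(\theta)$ be the probability under $\theta$ that (4) fails, with a sufficiently large constant $C$.

Suppose that $\theta\in\mathcal K'$, and that $\theta^\circ$ differs from $\theta$ only in the $f_j$, each by at most $T\eta$. For large $T$ we have $\theta^\circ\in\mathcal K$, and failure of (4) implies failure of the bound in Theorem 4.2. The Gaussian perturbation gives these displacements a total mass of at least $1/2$. Integrating Theorem 4.2 over $\theta^\circ\in\mathcal K$ in the coordinates above, and using Fubini's theorem, we get
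$$\tfrac12\int_{\mathcal K'}p_T(\theta)\,d\theta\le CT^{-2}.$$
Hence $\sum_Tp_T(\theta)<\infty$ for almost every $\theta\in\mathcal K'$. Countably many such boxes cover $\Theta$, and smooth coordinate changes preserve null sets. The almost sure statement follows from the Borel–Cantelli lemma. ∎

## E Useful Results

**Lemma E.1.** Let $\{D_t\}$ be real and adapted to a filtration $\{\mathcal H_t\}$. Let $\varsigma_t\ge0$ be $\mathcal H_{t-1}$-measurable, and suppose that $\mathbb E[e^{\gamma D_t}\mid\mathcal H_{t-1}]\le e^{\gamma^2\varsigma_t/2}$ for all $\gamma\in\mathbb R$. With probability at least $1-2T^{-6}$, every $s$ with $\sum_{t\le s}\varsigma_t\le T^2$ satisfies
$$\Big|\sum_{t\le s}D_t\Big|\le4W\Big(1+\sum_{t\le s}\varsigma_t\Big)^{1/2}.$$

*Proof.* The process $\exp\big(\gamma\sum_{t\le s}D_t-\gamma^2\sum_{t\le s}\varsigma_t/2\big)$ is a nonnegative supermartingale. Apply its maximal inequality with $\gamma=\pm x/V$. The probability that some $s$ has $|\sum_{t\le s}D_t|\ge x$ and $\sum_{t\le s}\varsigma_t\le V$ is then at most $2e^{-x^2/(2V)}$. Take $x=4W\sqrt V$ and a union bound over $V=1,\dots,T^2$. ∎

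For complex sequences we apply the lemma to the real and imaginary parts.

**Lemma E.2.** Let Assumption 2 hold, and let $\{e_t\}$ be i.i.d. uniform signs determined by the seed. Then w.h.p. $\max_{t\le T}|w_t|\le CW$, and simultaneously for all $s\le T$ and all real stable $H=\sum_ih_iz^i$ and $K=\sum_ik_iz^i$,
$$\Big|\sum_{t\le s}\big(H(L)w+K(L)e\big)_t^2-\sum_{i<s}(\sigma^2h_i^2+k_i^2)(s-i)\Big|\le C\big(\|H\|_1+\|K\|_1\big)^2\sqrt s\,\log T .$$
For $K=0$ the signs are not needed.

*Proof.* The bound on $|w_t|$ follows from Chernoff's bound and a union bound. After expanding the square, it suffices to bound each of the following sums by $C\sqrt s\log T$, for all $s\le T$:
$$\sum_{t\le s}w_tw_{t-k},\quad\sum_{t\le s}e_te_{t-k}\quad(1\le k\le T),\qquad\sum_{t\le s}w_te_{t+k}\quad(|k|\le T),\qquad\sum_{t\le s}(w_t^2-\sigma^2).$$

For the first three, use Lemma E.1 and a union bound over $k$. In each case $\sum_{t\le s}\varsigma_t\le CsW^2$. The second sum uses the natural filtration of $\{e_t\}$, and the third uses that $\{e_t\}$ is $\mathcal F_0$-measurable.

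For the last sum, squares of sub-Gaussian variables are sub-exponential. Hence $\mathbb E[e^{\gamma(w_t^2-\sigma^2)}\mid\mathcal F_{t-1}]\le e^{C\gamma^2}$ for $|\gamma|\le c$. Chernoff's bound with $\gamma=\pm c/\sqrt s$ and a union bound over $s$ finish the proof. ∎
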